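\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bY}{\mathbf Y}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\PBF}{\mathit{PBF}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\textbf{Finite-Sample Calibration of Pseudo-Bayes Factors in Gaussian Regression with Log-Concave Priors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the null model, a Bayes factor based on proper priors exceeds $t$ with probability at most $1/t$. The pseudo-Bayes factor is built from leave-one-out predictive densities and is read as evidence in the same way. It is not a likelihood ratio, however, and it inherits no such guarantee.

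We supply the guarantee for regression with Gaussian errors of known covariance, when the competing model adds to the null model a component with a log-concave prior, proper or improper. A fixed power of the pseudo-Bayes factor then has null expectation at most one. The power depends only on the largest eigenvalue of the normalized precision matrix of the null model. In particular, it does not depend on the prior, dimension or leverages of the added component. For a simple null with independent errors and any Gaussian process prior, the square root suffices, and no larger power does.

For hierarchical priors that are conditionally log-concave, the bound holds after a correction by the information gained about the hyperparameter. An example from variable selection shows that, without a correction, there is no universal tail bound at all. As an application, with independent errors and under a separation condition, penalized pseudo-Bayes factors select variables consistently when there are far more covariates than observations.
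\end{abstract}

\section{Introduction}

One reason to trust a Bayes factor (BF) needs no asymptotics. Suppose that the data $\bY_n=(y_1,\ldots,y_n)^T$ have density $m(\bY_n|\M_0)$, and let $\M$ be any competing model with a proper prior. The ratio $BF=m(\bY_n|\M)/m(\bY_n|\M_0)$ has expectation at most one. In current terminology it is an \emph{e-value} \cite{VW}. Consequently
\begin{equation}\label{eq:universal}
P_0(BF\ge t)\le 1/t\qquad(t>0).
\end{equation}
This is the universal bound on the probability of misleading evidence \cite{Royall}. It gives a reported value the same meaning for every competitor, and it permits simultaneous comparison of very many models.

The pseudo-Bayes factor (PBF) of Geisser and Eddy \cite{GE} is
\begin{equation}\label{eq:pbf}
\PBF(\M,\M_0)=\prod_{i=1}^nR_i,\qquad
R_i=\frac{\pi(y_i|\bY_{n,-i},\M)}{\pi(y_i|\bY_{n,-i},\M_0)},
\end{equation}
where $\bY_{n,-i}$ is the sample without $y_i$. It remains defined for many improper priors, and its logarithm is the difference of leave-one-out scores routinely reported in applied work \cite{VGG}. But the product of the leave-one-out densities is not a probability density, so the argument for \eqref{eq:universal} breaks down. For a normal mean with a flat prior this product is translation invariant, and the PBF against a point null has infinite expectation.

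Existing results do not fill this gap. Gelfand and Dey \cite{GD} give parametric approximations. Chatterjee and Bhattacharya \cite{CB}, whose article is our starting point, study the almost sure limit of $n^{-1}\log\PBF$ under the conditions of Shalizi \cite{Shalizi}, and identify it with a difference of Kullback--Leibler (KL) divergence rates. That limit is zero when a true model is compared with a larger one, which is the case in which cross-validation is known to overfit \cite{Shao}. They also leave open variable selection with many more covariates than observations, where selection bias is severe in experiments \cite{PV}. Sivula et al.\ \cite{Sivula} show that the usual normal approximation to the score difference can be unreliable for models with similar predictions. Recent inference for leave-one-out scores is asymptotic, and rests on stability \cite{Bayle} or on regular parametric models \cite{KVD}.

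Among finite-sample results, uniform stability bounds \cite{BE} allow the total score to deviate by order $\sqrt n$, so they cannot give an analogue of \eqref{eq:universal}. Split likelihood ratios are e-values \cite{WRB}, but they are different statistics. The closest results known to us concern Stein's unbiased risk estimate \cite{Stein}: exponential bounds for linear smoothers \cite{CAD}, and a variance formula for nonlinear estimators \cite{BZ}. We are not aware of a version of \eqref{eq:universal} for \eqref{eq:pbf} that is uniform in the competing prior.

In this article we prove one. Throughout, the errors are Gaussian with known covariance, and $\M$ is obtained by adding an unknown component to the mean of $\M_0$. The null model may have unknown linear coefficients and dependent errors. There are three main results.
\begin{itemize}
\item[(i)] If the added component has a log-concave prior, then $\PBF^{\alpha}$ is an e-value (Theorem \ref{thm:main}). The exponent $\alpha>0$ depends only on an eigenvalue bound $\Lambda$ for $\M_0$. No prior mass, sieve or stability condition is imposed, and $\M$ may have more parameters than there are observations.
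\item[(ii)] If the prior is Gaussian, the errors are independent with equal variances, and the null is simple, then $\sqrt{\PBF}$ is an e-value. The exponent $1/2$ is the best possible (Theorem \ref{thm:gauss}). So a score difference of $6$ is significant at the $5\%$ level for every kernel, design and sample size. A weighted version covers linear null models.
\item[(iii)] For mixtures of log-concave priors, the bound holds with a correction by the KL divergence of the hyperposterior from the hyperprior. Without the correction, the PBF can be arbitrarily large with probability bounded away from zero (Theorem \ref{thm:hier}).
\end{itemize}

To prove (i), we bound the centered log PBF by the Gaussian divergence of a Lipschitz vector field, up to a small remainder. Ramer's change of variables \cite{Ramer} controls exponential moments of this divergence by the size of the field and of its Jacobian. A reverse Poincar\'e inequality for posterior means then shows that the negative drift of $\log\PBF$ pays for both.

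Section \ref{sec:setup} describes the models, and Section \ref{sec:tools} collects known tools. Sections \ref{sec:main}, \ref{sec:gauss} and \ref{sec:hier} establish (i), (ii) and (iii). Section \ref{sec:illus} applies them to large families of models, and Section \ref{sec:summary} concludes. The vector field is constructed in the Appendix.

\section{Preliminaries and general setup}\label{sec:setup}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\HS}$ for the Euclidean norm of the entries of a matrix or tensor. The variable $\xi$ is standard normal, with density $\phi$ and distribution function $\Phi=1-\bar\Phi$. The letters $c$ and $C$ denote positive absolute constants which may change between occurrences.

\subsection{The null model and its extensions}

The null model is
\begin{equation}\label{eq:null}
\M_0:\quad \bY_n=\eta_0+X\beta+e,\qquad e\sim N(0,\Sigma).
\end{equation}
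Here $\eta_0\in\R^n$ and the positive definite matrix $\Sigma$ are given, $X$ has full column rank, and $\beta$ has a flat prior. If $X$ is absent, we call $\M_0$ \emph{simple}. The symbols $P_0$ and $E_0$ refer to \eqref{eq:null} with an arbitrary fixed $\beta$. Put
\[
Q=\Sigma^{-1}-\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}.
\]
We assume that all $Q_{ii}>0$, as is needed for the cross-validation densities of $\M_0$ to exist. Let $\Lambda\ge1$ satisfy
\begin{equation}\label{eq:Lambda}
\lambda_{\max}\Big(\big(Q_{ij}/\sqrt{Q_{ii}Q_{jj}}\,\big)_{i,j\le n}\Big)\le\Lambda .
\end{equation}

An \emph{extension} of $\M_0$ is a model
\begin{equation}\label{eq:alt}
\M:\quad \bY_n=\eta_0+X\beta+\eta+e,\qquad \eta\sim\Pi,
\end{equation}
with the same $\Sigma$ and the same flat prior on $\beta$. The prior $\Pi$ may be improper. Up to a constant, the marginal density is
\[
m(y|\M)=\int\exp\left\{-\tfrac12(y-\eta_0-\eta)^TQ(y-\eta_0-\eta)\right\}\Pi(d\eta).
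\]
We always require $m(y|\M)$ and $\int m(y|\M)\,dy_i$ to be finite for all $y$ and $i$. This is automatic if $\Pi$ is proper. Their ratio is the cross-validation density in \eqref{eq:pbf}.

The extension is \emph{log-concave} if $\Pi$ has a log-concave density on some affine subspace of $\R^n$; point masses are allowed. It is \emph{Gaussian} if the logarithm of this density is a concave polynomial of degree at most two.

Two quantities measure the cost of using $\M$ when $\M_0$ is true. With $\hat\eta$ the posterior mean of $\eta$, they are
\begin{equation}\label{eq:KB}
K=\sum_{i=1}^n\KL\big(\pi(\cdot|\bY_{n,-i},\M_0)\,\big\|\,\pi(\cdot|\bY_{n,-i},\M)\big),\qquad
B=E_0\sum_{i=1}^n\frac{(Q\hat\eta)_i^2}{Q_{ii}} .
\end{equation}

\subsection{Examples of the setup}

In regression, $\eta$ is the vector of values of a function at the observed covariates. Log-concave priors include Gaussian processes, the Bayesian lasso, series priors with independent Laplace coefficients, and flat priors on linear models. They also include restrictions of these to convex sets, such as the monotone functions. The following null models have small $\Lambda$.
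\begin{itemize}
\item[(i)] If $\M_0$ is simple and $\Sigma=\sigma^2\Id$, we may take $\Lambda=1$. Taking $\eta_0$ to be the true mean, every regression model with error variance $\sigma^2$ and a log-concave prior is an extension, however misspecified its mean. Here $\sigma^2B$ is the squared error risk of its posterior mean.
\item[(ii)] If $\Sigma=\sigma^2\Id$ and $X$ has leverages $h_1,\ldots,h_n$, we may take $\Lambda=1/(1-\max_ih_i)$. This covers the comparison of a linear model with a Gaussian process having a linear mean.
\item[(iii)] Suppose that $\M_0$ is simple and the errors are autoregressive of order $q$, with known coefficients and fixed initial values. We may take $\Lambda=q+1$, with or without stationarity. Indeed, the matrix in \eqref{eq:Lambda} is then the Gram matrix of a union of $q+1$ orthonormal systems.
\end{itemize}

\begin{remark}
For dependent data, \cite{CB} define cross-validation by deleting the $i$-th one-step conditional density from the likelihood. For simple $\M_0$, this is our definition applied to the standardized innovations. Linear images of log-concave priors are log-concave, so that version is covered with $\Lambda=1$ for every $\Sigma$.
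\end{remark}

\subsection{Reduction to a standard normal vector}\label{subsec:reduction}

Write $Q=Z^TZ$, where $Z$ is $N\times n$ and has rank $N$. Since $QX=0$ and $Q\Sigma Q=Q$, the vector $z=Z(\bY_n-\eta_0)$ is standard normal in $\R^N$ for every $\beta$. Changing $y_i$ moves $z$ along the unit vector $v_i$ obtained by normalizing the $i$-th column of $Z$. By \eqref{eq:Lambda}, the matrix $V=(v_1,\ldots,v_n)$ has operator norm at most $\sqrt\Lambda$.

Put $s_i=v_i\cdot z$ and $z^{(i)}=z-s_iv_i$. These are independent. Let $E_i$ denote integration over $s_i$ with $z^{(i)}$ fixed. With $\mu=Z\eta$, define
\[
F(z)=\log\int \exp\left(z\cdot\mu-|\mu|^2/2\right)\Pi(d\eta).
\]
Then $m(\bY_n|\M)\propto \exp\{F(z)-|z|^2/2\}$, so $R_i=e^F/E_ie^F$. Hence
\begin{equation}\label{eq:SK}
\log\PBF=S-K,\qquad S=\sum_i(F-E_iF),\qquad K=\sum_i\left(\log E_ie^F-E_iF\right).
\end{equation}
Let $\partial_i=v_i\cdot\nabla$, and put $Df=(\partial_if)_{i\le n}$ for a scalar function $f$. For $u:\R^N\to\R^n$, put
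\[
Du=(\partial_ju_i)_{i,j\le n},\qquad \delta(u)=\sum_i(s_iu_i-\partial_iu_i).
\]
Thus $\delta(u)=z\cdot Vu-\operatorname{div}(Vu)$ is the Gaussian divergence of $Vu$.

\section{A brief overview of the inequalities used}\label{sec:tools}

We use the following published results.
\begin{itemize}
\item[(T1)] Marginals of log-concave densities are log-concave \cite{Prekopa}. A real log-concave variable with variance $a$ has $k$-th absolute central moment at most $C_ka^{k/2}$, with $C_k$ depending only on $k$ \cite{Borell}.
\item[(T2)] If a probability density on an affine subspace is $e^{-|\mu|^2/2}$ times a log-concave function, then $\Var f(\mu)\le E|\nabla f(\mu)|^2$ for smooth $f$ \cite{BL}.
\item[(T3)] For Lipschitz $f$ and $u$, we have $E_0[f\delta(u)]=E_0[Df\cdot u]$ \cite{Stein}. Also $E_0\delta(u)^2=E_0|Vu|^2+E_0\tr\{(Du)^2\}$ \cite[Theorem 2.1]{BZ}.
\item[(T4)] The Gaussian logarithmic Sobolev inequality \cite{Gross} states that $E_0[fe^f]-E_0e^f\log E_0e^f\le\frac12E_0[|\nabla f|^2e^f]$.
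\item[(T5)] For symmetric matrices, $\tr e^{M_1+M_2}\le\tr(e^{M_1}e^{M_2})$ \cite{Golden,Thompson}.
\end{itemize}
The next two lemmas are also known in substance. The first follows from Ramer's formula \cite{Ramer,UZ}, and the second is the argument of \cite{AMS}. We include proofs of the forms we need.

\begin{lemma}\label{lem:ramer}
Let $u:\R^N\to\R^n$ be continuously differentiable and $\ell$-Lipschitz. For $0\le\lambda\le1/(2\ell\sqrt\Lambda)$,
\[
E_0\exp\left\{\lambda\delta(u)-\lambda^2\left(\Lambda|u|^2+\|Du\|_{\HS}^2\right)\right\}\le1 .
\]
\end{lemma}
\begin{proof}
The map $z\mapsto z-\lambda Vu(z)$ is a diffeomorphism of $\R^N$, with Jacobian determinant $\det(\Id-\lambda Du)>0$. Changing variables gives
\[
1=E_0\left[\det(\Id-\lambda Du)\exp\left\{\lambda z\cdot Vu-\lambda^2|Vu|^2/2\right\}\right].
\]
The matrix $M=\lambda Du$ has operator norm at most $1/2$, so $|\tr M^k|\le2^{2-k}\|M\|_{\HS}^2$ for $k\ge2$. Therefore $\log\det(\Id-M)=-\sum_{k\ge1}\tr M^k/k\ge-\tr M-\|M\|_{\HS}^2$. Since $|Vu|^2\le\Lambda|u|^2$, the claim follows.
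\end{proof}

\begin{lemma}\label{lem:square}
Let $G$ be an $\ell$-Lipschitz map from $\R^N$ to a Euclidean space. For every real $t<1/(2\ell^2)$,
\[
\log E_0e^{t|G|^2}\le\frac{t\,E_0|G|^2}{1-2\ell^2t}.
\]
\end{lemma}
\begin{proof}
Call the left side $\psi(t)$. It is finite because $|G(z)|\le|G(0)|+\ell|z|$. Applying (T4) to $t|G|^2$ gives $t\psi'-\psi\le2\ell^2t^2\psi'$. Hence $(1-2\ell^2t)\psi(t)/t$ is non-increasing. Its limit at zero is $E_0|G|^2$, which proves the bound for both signs of $t$.
\end{proof}

\section{Calibration of PBF for log-concave priors}\label{sec:main}

\begin{theorem}\label{thm:main}
There are an absolute constant $c_0>0$ and numbers $\alpha=\alpha(\epsilon,\Lambda)>0$, for $0<\epsilon\le1$ and $\Lambda\ge1$, with the following property. If the Gaussian model $\M_0$ in \eqref{eq:null} satisfies \eqref{eq:Lambda}, and $\M$ is a log-concave extension of it, then
\begin{equation}\label{eq:main}
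E_0\exp\Big\{\alpha\big[\log\PBF(\M,\M_0)+(1-\epsilon)K\big]\Big\}\le\exp(-c_0\epsilon\alpha B).
\end{equation}
In particular, with $\alpha=\alpha(1,\Lambda)$,
\[
E_0\PBF^{\alpha}\le1\qquad\text{and}\qquad P_0(\PBF\ge t)\le t^{-\alpha}\quad(t>0).
\]
\end{theorem}

The proof occupies the rest of this section.

\subsection{A reverse Poincar\'e inequality for the posterior mean}

Let $\langle\cdot\rangle$, $\Var$ and $\Cov$ refer to the posterior given $z$. By (T1), the posterior of $\mu$ satisfies the hypothesis of (T2). Hence $\Cov(\mu)\preceq\Id$, and $\zeta=V^T\mu$ satisfies
\begin{equation}\label{eq:poincare}
\Var f(\zeta)\le\Lambda\langle|\nabla f(\zeta)|^2\rangle .
\end{equation}
Write $\bar\zeta=\zeta-\langle\zeta\rangle$. The derivatives of $F$ are posterior cumulants:
\[
b_i=\partial_iF=\langle\zeta_i\rangle,\qquad
A_{ij}=\partial_jb_i=\langle\bar\zeta_i\bar\zeta_j\rangle,\qquad
T_{ijk}=\partial_kA_{ij}=\langle\bar\zeta_i\bar\zeta_j\bar\zeta_k\rangle .
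\]
Put $a_i=A_{ii}\in[0,1]$, and note that $B=E_0|b|^2$.

\begin{lemma}\label{lem:posterior}
The following hold for every log-concave extension.
\begin{itemize}
\item[(a)] For smooth $f_1,\ldots,f_n:\R\to\R$, the matrix with rows $\Cov(f_i(\zeta_i),\mu)$ has operator norm at most $\sqrt\Lambda\max_i\langle f_i'(\zeta_i)^2\rangle^{1/2}$.
\item[(b)] The map $b$ is $\sqrt\Lambda$-Lipschitz, and $A$ is $2\Lambda$-Lipschitz for $\|\cdot\|_{\HS}$. There is an absolute constant $L\ge2$ such that $|\nabla a_i|\le La_i$.
\item[(c)] $\|T\|_{\HS}^2\le12\Lambda\|A\|_{\HS}^2$.
\item[(d)] $E_0\|A\|_{\HS}^2\le13\Lambda B$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For a unit vector $p\in\R^n$, \eqref{eq:poincare} gives $\Var\sum_ip_if_i(\zeta_i)\le\Lambda\max_i\langle f_i'(\zeta_i)^2\rangle$. Now use the Cauchy--Schwarz inequality and $\Cov(\mu)\preceq\Id$.

(b) The gradient of $\langle f(\zeta)\rangle$ in $z$ is $\Cov(f(\zeta),\mu)$. So the claim for $b$ follows from (a). For a symmetric matrix $M$ we have $\nabla\tr(MA)=\Cov(\bar\zeta^TM\bar\zeta,\mu)$, and \eqref{eq:poincare} gives
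\begin{equation}\label{eq:quad}
\Var(\bar\zeta^TM\bar\zeta)\le4\Lambda\tr(MAM).
\end{equation}
Since $A\preceq\Lambda\Id$, this proves the claim for $A$. Finally, $|\nabla a_i|^2\le\Var(\bar\zeta_i^2)\le Ca_i^2$ by (T1).

(c) This estimate is borrowed from stochastic localization; compare \cite{Chen,KL}. Fix $z$, and use an orthonormal basis in which $A$ is diagonal with entries $\lambda_1\ge\cdots\ge\lambda_n$. Let $M_i$ have entries $T_{ijk}$ for $j,k\ge i$, and zero entries elsewhere. By \eqref{eq:quad},
\[
\|M_i\|_{\HS}^2=\Cov(\zeta_i,\bar\zeta^TM_i\bar\zeta)\le\sqrt{\lambda_i}\sqrt{4\Lambda\lambda_i}\,\|M_i\|_{\HS}.
\]
By symmetry of $T$, we get $\|T\|_{\HS}^2\le3\sum_i\|M_i\|_{\HS}^2\le12\Lambda\sum_i\lambda_i^2$.

(d) By (T3), $E_0\|A\|_{\HS}^2=\sum_kE_0|Db_k|^2=\sum_kE_0[b_k\delta(Db_k)]$. The Cauchy--Schwarz inequality, the second identity in (T3), and (c) give
\[
\left(E_0\|A\|_{\HS}^2\right)^2\le B\left(\Lambda E_0\|A\|_{\HS}^2+E_0\|T\|_{\HS}^2\right)\le13\Lambda B\,E_0\|A\|_{\HS}^2.\qedhere
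\]
\end{proof}

We shall often fix $i$ and $z^{(i)}$, and work on a line. There we write
\[
g(s)=F(z^{(i)}+sv_i),\qquad a(s)=g''(s),
\]
so that $b_i=g'(s_i)$ and $a_i=a(s_i)$. By Lemma \ref{lem:posterior}(b),
\begin{equation}\label{eq:line}
0\le a(u)\le\min\left\{1,\;e^{L|u-s|}a(s)\right\}\qquad(s,u\in\R).
\end{equation}

\subsection{The drift}

\begin{lemma}\label{lem:drift}
There is an absolute constant $c_1>0$ such that $E_0e^{-\lambda K}\le e^{-c_1\lambda B}$ for $0\le\lambda\le1/\Lambda$.
\end{lemma}
\begin{proof}
On the $i$-th line, put $q=g'(0)^2+a(0)^2$. By \eqref{eq:line}, we have $|g'(s)-g'(0)|\le|s|e^{L|s|}a(0)$ and $Ea(\xi)\ge ca(0)$. Hence
\begin{equation}\label{eq:q}
Eg'(\xi)^2\le Cq,\qquad q\le C\left[\{Eg'(\xi)\}^2+\{Ea(\xi)\}^2\right].
\end{equation}
The $i$-th term of $K$ is $K_i=\log Ee^{g(\xi)}-Eg(\xi)$. For $p\in\R$ and $r\ge0$, the KL divergence of $N(p,(1+r)^2)$ from $N(0,1)$ is at most $p^2/2+r^2$. Jensen's inequality, convexity of $g$ and the identity $E[\xi g'(\xi)]=Ea(\xi)$ therefore give
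\[
K_i\ge Eg(p+(1+r)\xi)-Eg(\xi)-\frac{p^2}2-r^2\ge pEg'(\xi)+rEa(\xi)-\frac{p^2}2-r^2 .
\]
Optimizing over $p$ and $r$ and using \eqref{eq:q}, we obtain $K_i\ge cq$.

Now define
\[
\chi_i=\big(|b_i|-|s_i|\min\{|b_i|,1\}\big)_+ .
\]
This is $1$-Lipschitz in each of $b_i$ and $s_i$, so $\chi$ is $2\sqrt\Lambda$-Lipschitz in $z$. If $|s_i|\le1$, then $\chi_i\le|b_i|\le C\sqrt q$. If $|s_i|>1$, then $\chi_i=(|b_i|-|s_i|)_+\le|g'(0)|$, because $a\le1$. Thus $K\ge c|\chi|^2$.

On the other hand, $\chi_i\ge|b_i|/2$ when $|s_i|\le1/2$. On one of the two halves of that interval, $|g'(s)|\ge|g'(0)|+ca(0)|s|$. So $E_i\chi_i^2\ge cq\ge cE_ib_i^2$, and hence $E_0|\chi|^2\ge cB$. Lemma \ref{lem:square} with negative $t$ completes the proof.
\end{proof}

\subsection{The fluctuation}

Solving Stein's equation on each line would represent $S$ exactly as $\delta(u)$ for some $u$. However, the components of that field involve posteriors at $n$ different points, which may be far from $z$. Lemma \ref{lem:posterior}(a) concerns a single posterior, so it does not bound the Lipschitz constant of this $u$. The next lemma discards the distant contributions, using the fact that they have a favourable sign.

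\begin{lemma}\label{lem:field}
Let $0<\omega\le1$. There are continuously differentiable maps $w,U:\R^N\to\R^n$, with Lipschitz constants bounded in terms of $\omega$ and $\Lambda$ alone, such that
\begin{itemize}
\item[(a)] $S\le\delta(b+w)+C\omega\|A\|_{\HS}^2$;
\item[(b)] $|w_i|+|\nabla w_i|\le CU_i$ for every $i$;
\item[(c)] $E_0|U|^2\le CE_0\|A\|_{\HS}^2$.
\end{itemize}
The constant $C$ does not depend on $\omega$ or $\Lambda$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $w$ and $U$ from Lemma \ref{lem:field}. Put $u=b+w$ and $G=(b,A,U)$, so that $|G|^2=|b|^2+\|A\|_{\HS}^2+|U|^2$. Both $u$ and $G$ have Lipschitz constants bounded in terms of $\omega$ and $\Lambda$. We have $Db=A$ and $\|Dw\|_{\HS}^2\le\Lambda\sum_i|\nabla w_i|^2$. By Lemmas \ref{lem:posterior}(d) and \ref{lem:field}, there is an absolute constant $C_1$ with
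\[
S\le\delta(u)+C_1\omega|G|^2,\qquad
\Lambda|u|^2+\|Du\|_{\HS}^2\le C_1\Lambda|G|^2,\qquad
E_0|G|^2\le C_1\Lambda B .
\]
Let $\lambda>0$ be sufficiently small in terms of $\omega$ and $\Lambda$. The Cauchy--Schwarz inequality and Lemmas \ref{lem:ramer} and \ref{lem:square} give
\begin{align*}
E_0e^{\lambda S}
&\le\left(E_0e^{2\lambda\delta(u)-4\lambda^2C_1\Lambda|G|^2}\right)^{1/2}
\left(E_0e^{C_1(4\lambda^2\Lambda+2\lambda\omega)|G|^2}\right)^{1/2}\\
&\le\exp\left\{C_1^2\Lambda(4\lambda\Lambda+2\omega)\lambda B\right\}.
\end{align*}
Choose first $\omega$, and then $\lambda\le1/\Lambda$, depending only on $\epsilon$ and $\Lambda$, so that in addition $C_1^2\Lambda(4\lambda\Lambda+2\omega)\le c_1\epsilon/2$. Put $\alpha=\lambda/2$. By \eqref{eq:SK} and Lemma \ref{lem:drift}, the left side of \eqref{eq:main} equals
\[
E_0e^{\alpha(S-\epsilon K)}\le\left(E_0e^{\lambda S}\right)^{1/2}\left(E_0e^{-\lambda\epsilon K}\right)^{1/2}\le e^{-c_1\epsilon\alpha B/2}.
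\]
This proves \eqref{eq:main} with $c_0=c_1/2$. The tail bound is Markov's inequality.
\end{proof}

\begin{remark}
The theorem cannot hold with $\epsilon=0$, because $E_0S=0$ and so $E_0e^{\alpha S}>1$ unless $S=0$. The exponent must also depend on $\Lambda$. Let $\Sigma=\Id$, and let the columns of $X$ span the orthogonal complement of $(1,\ldots,1)^T$. Then $N=1$ and $\Lambda=n$. For a point mass with $\mu\ne0$, we have $\log\PBF=n(\mu z-\mu^2/2)$. Hence $E_0\PBF^\alpha\le1$ forces $\alpha\le1/\Lambda$.
\end{remark}

\begin{remark}
A competitor whose error covariance exceeds $\Sigma$ is covered, since the excess can be absorbed into $\eta$. An arbitrarily smaller error variance cannot be allowed. Let $\bY_n\sim N(0,\Id)$ under $\M_0$. Let $\M$ have error variance $1/n$, and a flat prior on mean vectors whose entries sum to zero. Then $2\log\PBF=|\bY_n|^2-n(\sum_iy_i)^2$. The event $|\sum_iy_i|\le1/2$ has probability of order $n^{-1/2}$ and is independent of the centered sample. Thus $P_0(\log\PBF\ge n/4)\ge cn^{-1/2}$ for large $n$.
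\end{remark}

\section{The sharp exponent for Gaussian process priors}\label{sec:gauss}

The exponent produced by the preceding proof is far too small for numerical use. For Gaussian priors, a different argument gives the exact answer. To show sharpness, we use a design with replicated covariate values.

\begin{lemma}\label{lem:replicate}
Under $\M_0$, let $y_{jr}$ $(j\le p,\ r\le m)$ be independent standard normal. Under $\M$, let $y_{jr}$ have mean $\vartheta_j/\sqrt m$, where $\vartheta\in\R^p$ has a fixed proper prior that is Gaussian or finitely supported. As $m\to\infty$, $\log\PBF(\M,\M_0)$ converges in distribution to
\begin{equation}\label{eq:limit}
\sum_{j=1}^p\left(x_j\langle\vartheta_j\rangle-\Var(\vartheta_j)-\tfrac12\langle\vartheta_j\rangle^2\right).
\end{equation}
Here $x\sim N(0,\Id)$, and the moments refer to the prior tilted by $\exp(x\cdot\vartheta-|\vartheta|^2/2)$.
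\end{lemma}
\begin{proof}
The tilted prior is the posterior when $x_j=m^{-1/2}\sum_ry_{jr}$. The factor $R_{jr}$ in \eqref{eq:pbf} satisfies
\begin{align*}
\log R_{jr}&=-\log\left\langle\exp\left(-\frac{\vartheta_jy_{jr}}{\sqrt m}+\frac{\vartheta_j^2}{2m}\right)\right\rangle\\
&=\frac{\langle\vartheta_j\rangle y_{jr}}{\sqrt m}-\frac{\langle\vartheta_j^2\rangle+\Var(\vartheta_j)y_{jr}^2}{2m}+O\left(\frac{1+|y_{jr}|^3}{m^{3/2}}\right).
\end{align*}
For large $m$, this Taylor expansion is uniform when $x$ is bounded and $|y_{jr}|\le\sqrt m$. The vector $x$ is tight, and the second condition holds for all $j,r$ with probability tending to one. Now sum over $j$ and $r$, and apply the law of large numbers.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\Sigma=\sigma^2\Id$ be known, and let $h_1,\ldots,h_n$ be the leverages of $X$, taken as zero if $\M_0$ is simple. For every Gaussian extension of $\M_0$,
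\begin{equation}\label{eq:gauss}
E_0\prod_{i=1}^nR_i^{(1-h_i)/2}\le1 .
\end{equation}
For simple $\M_0$ this says that $E_0\sqrt{\PBF}\le1$. In that case, for every $t>0$,
\begin{equation}\label{eq:sharp}
\bar\Phi(\sqrt t)\le\sup P_0(\log\PBF\ge t)\le e^{-t/2},
\end{equation}
where the supremum is over all sample sizes and Gaussian extensions. Hence the exponent $1/2$ cannot be increased.
\end{theorem}
\begin{proof}
Put $\kappa_i=1-h_i$ and $O=\sigma Z^T$. The $i$-th row of $O$ is $\sqrt{\kappa_i}\,v_i^T$, and $O^TO=\Id$. So $\sum_i\kappa_is_i^2=|z|^2$ and $\sum_i\kappa_i=N$.

For a Gaussian extension, $m(\bY_n|\M)\propto\exp(-z^TPz/2+p_0\cdot z)$ for some $p_0$, where $P=\Id-\Cov(\mu)$ satisfies $0\preceq P\preceq\Id$. Put $d_i=v_i^TPv_i$ and $\mathsf D=\operatorname{diag}(d_1,\ldots,d_n)$. The cross-validation densities exist, so $d_i\in(0,1]$, and
\[
R_i=\sqrt{d_i}\,\exp\left\{\frac{s_i^2}2-\frac{(v_i\cdot(Pz-p_0))^2}{2d_i}\right\}.
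\]
The left side of \eqref{eq:gauss} therefore equals
\[
\prod_id_i^{\kappa_i/4}\;(2\pi)^{-N/2}\int\exp\left\{-\tfrac14|z|^2-\tfrac14|\mathsf D^{-1/2}O(Pz-p_0)|^2\right\}dz .
\]
The exponent is non-positive. Completing the square bounds this expression by
\begin{equation}\label{eq:det}
2^{N/2}\prod_id_i^{\kappa_i/4}\,\det(\Id+PO^T\mathsf D^{-1}OP)^{-1/2}
=2^{N/2}\prod_id_i^{\kappa_i/4}\left\{\frac{\det(\mathsf D+OP^2O^T)}{\det\mathsf D}\right\}^{-1/2}.
\end{equation}

Let $M\succeq0$ be an $n\times n$ matrix with eigenvalues $\lambda_k$, and let $W_{ik}$ be the squared $i$-th coordinate of its $k$-th orthonormal eigenvector. By (T5),
\[
\tr e^{-t(\mathsf D+M)}\le\sum_{i,k}W_{ik}e^{-t(d_i+\lambda_k)}\qquad(t>0).
\]
We integrate this using $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ and $\sum_kW_{ik}=1$. The result is
\[
\log\frac{\det(\mathsf D+M)}{\det\mathsf D}\ge\sum_{i,k}W_{ik}\log(1+\lambda_k/d_i).
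\]
Take $M=OP^2O^T$. If $P$ has eigenvalues $q_k\in[0,1]$ and orthonormal eigenvectors $e_k$, the right side becomes
\begin{equation}\label{eq:sum}
\sum_i\kappa_i\sum_{k\le N}(v_i\cdot e_k)^2\log(1+q_k^2/d_i).
\end{equation}

For $d\in(0,1]$ and $q\in[0,1]$, we have
\[
\log(1+q^2/d)\ge\log(1+d)+\frac{2(q-d)}{1+d}.
\]
Indeed, the difference vanishes at $q=d$, and its derivative in $q$ is $2(q-d)(1-q)/\{(d+q^2)(1+d)\}$. For each $i$, the weights $(v_i\cdot e_k)^2$ sum to one, and the weighted mean of the $q_k$ is $d_i$. So \eqref{eq:sum} is at least $\sum_i\kappa_i\log(1+d_i)$. Consequently \eqref{eq:det} is at most
\[
\prod_i\left(\frac{2\sqrt{d_i}}{1+d_i}\right)^{\kappa_i/2}\le1 .
\]
This proves \eqref{eq:gauss} and the upper bound in \eqref{eq:sharp}.

For the lower bound, apply Lemma \ref{lem:replicate} with prior $N(0,\tau(1-\tau)^{-1}\Id)$, where $\tau=\sqrt{2t/p}<1$. The limit \eqref{eq:limit} is $\tau(|x|^2-p)-\tau^2|x|^2/2$. As $p\to\infty$, it converges in distribution to $N(-t,4t)$, which exceeds $t$ with probability $\bar\Phi(\sqrt t)$. Finally, $\log\bar\Phi(\sqrt t)\sim-t/2$ as $t\to\infty$, which excludes any larger exponent.
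\end{proof}

\section{Calibration of PBF for hierarchical priors}\label{sec:hier}

Many priors are log-concave only conditionally on a hyperparameter. Examples are Gaussian processes with unknown amplitude and length scale, the horseshoe, and spike-and-slab priors with Gaussian slabs. Let $\M$ be an extension with prior $\Pi=\int\Pi_\gamma\,\rho(d\gamma)$, where $\rho$ is a probability measure and each $\Pi_\gamma$ defines a log-concave extension $\M_\gamma$. Put
\[
H(\bY_n)=\KL\big(\rho(\cdot|\bY_n)\,\|\,\rho\big).
\]

\begin{theorem}\label{thm:hier}
Let $\M_0$ be the Gaussian model \eqref{eq:null}, satisfying \eqref{eq:Lambda}.
\begin{itemize}
\item[(a)] For every hierarchical extension as above, with $\alpha=\alpha(1,\Lambda)$,
\[
E_0\left[\PBF(\M,\M_0)^{\alpha}e^{-H(\bY_n)}\right]\le1 .
\]
If $\M_0$ is simple, $\Sigma=\sigma^2\Id$ and all the $\M_\gamma$ are Gaussian, this holds with $\alpha=1/2$.
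\item[(b)] There is a constant $c>0$ with the following property. For every sufficiently large $p$, there are a simple $\M_0$ with $\Sigma=\Id$, and an extension whose prior is uniform on $p$ points, such that $P_0(\PBF\ge\sqrt p\,)\ge c$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) By Fubini's theorem,
\[
\frac1{\pi(y_i|\bY_{n,-i},\M)}=\int\frac{\rho(d\gamma|\bY_n)}{\pi(y_i|\bY_{n,-i},\M_\gamma)} .
\]
Apply Jensen's inequality, sum over $i$, and use the variational inequality for KL divergence. This gives
\[
\alpha\log\PBF(\M,\M_0)\le\int\alpha\log\PBF(\M_\gamma,\M_0)\,\rho(d\gamma|\bY_n)
\le H(\bY_n)+\log\int\PBF(\M_\gamma,\M_0)^\alpha\rho(d\gamma).
\]
Exponentiate, and apply Theorem \ref{thm:main} or Theorem \ref{thm:gauss} for each $\gamma$.

(b) The mechanism is the freezing of Derrida's random energy model \cite{Derrida}. Put $\tau=\sqrt{2\log p}$ and $r=3\tau/2$. In Lemma \ref{lem:replicate}, let $\vartheta$ be $r$ times a uniformly chosen coordinate vector. Thus exactly one of $p$ orthogonal covariates is active. The posterior weights are $\pi_j\propto e^{rx_j}$, and \eqref{eq:limit} equals
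\begin{equation}\label{eq:rem}
r\sum_j\pi_jx_j-r^2+\frac{r^2}2\sum_j\pi_j^2 .
\end{equation}
Relabel so that $x_1>\cdots>x_p$. As $p\to\infty$, with probability tending to one,
\[
x_1\ge0.99\tau,\qquad x_p\ge-1.01\tau,\qquad \phi(x_1)/\bar\Phi(x_1)\le1.2\tau .
\]
The hazard rate $\phi/\bar\Phi$ is increasing. So, on this event, $\pi_j/\pi_1\le\{\bar\Phi(x_1)/\bar\Phi(x_j)\}^{5/4}$ for every $j$.

The ratios $\bar\Phi(x_1)/\bar\Phi(x_j)$ are jointly distributed as $\Gamma_1/\Gamma_j$, where the $\Gamma_j$ are the points of a unit Poisson process. The series $\sum_{j\ge2}(\Gamma_j-\Gamma_1)^{-5/4}$ is almost surely finite, and it is independent of $\Gamma_1$. Hence $\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{5/4}\le0.01$ with a positive probability that does not depend on $p$.

When both events occur, $\pi_1\ge0.99$, and \eqref{eq:rem} is at least
\[
(1.455-2.25+1.1)\tau^2>0.6\log p .
\]
For each large $p$, it remains to take $m$ sufficiently large in Lemma \ref{lem:replicate}.
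\end{proof}

\begin{remark}
In (b), we have $H(\bY_n)\le\log p$, so the correction in (a) has the right order in this example. The Bayes factor for the same two models obeys \eqref{eq:universal}. Thus no tail bound tending to zero holds uniformly for PBFs over all priors.
\end{remark}

\section{Illustrations with many competing models}\label{sec:illus}

\subsection{Almost sure rejection of false models}

Write $K(\M)$ and $B(\M)$ for the quantities in \eqref{eq:KB}.

\begin{corollary}
For each $n$, let the data follow a model \eqref{eq:null} that satisfies \eqref{eq:Lambda} with a fixed $\Lambda$. Let $\mathfrak M_n$ be a finite family of log-concave extensions of it, with $\log(n|\mathfrak M_n|)=o(\min_{\M\in\mathfrak M_n}B(\M))$. Then for every $\epsilon\in(0,1]$, almost surely for all large $n$,
\[
\log\PBF(\M,\M_0)\le-(1-\epsilon)K(\M)-\tfrac12c_0\epsilon B(\M)\qquad\text{for all }\M\in\mathfrak M_n .
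\]
\end{corollary}
\begin{proof}
By \eqref{eq:main}, the inequality fails for a given $\M$ with probability at most $\exp\{-c_0\epsilon\alpha B(\M)/2\}$. Apply the union bound and the Borel--Cantelli lemma.
\end{proof}

This is a one-sided counterpart of the exponential convergence studied in \cite{CB}. It is uniform over growing families, and it remains informative when the KL divergence rate is zero.

\subsection{Variable selection with large $p$ and small $n$}

Let $\bY_n\sim N(\eta_0,\sigma^2\Id)$ with $\sigma$ known, and suppose that there are $p\ge2$ covariates. For each $I$ in a family of subsets of $\{1,\ldots,p\}$, let $\M_I$ be a regression model on the covariates in $I$, with error variance $\sigma^2$ and a log-concave prior. These models may be parametric or nonparametric. Each is an extension of the true simple model $\M_0$, which the procedure does not need to know. Let $\hat I$ maximize
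\[
\sum_{i=1}^n\log\pi(y_i|\bY_{n,-i},\M_I)-\lambda|I| .
\]
Suppose that the set $I_0$ of active covariates belongs to the family. Put
\[
K_0=E_0K(\M_{I_0}),\qquad \Delta=\min_{I\not\supseteq I_0}B(\M_I).
\]
Thus $\sigma^2\Delta$ is the smallest squared error risk of a posterior mean that omits an active covariate.

\begin{corollary}\label{cor:selection}
Let $\alpha=\alpha(1,1)$. In this setup, if $\lambda\ge(4/\alpha)\log p$ and $c_0\Delta\ge\lambda(|I_0|+1)$, then
\[
P_0(\hat I\ne I_0)\le\frac{2(K_0+1/\alpha)}\lambda+\frac3p .
\]
\end{corollary}
\begin{proof}
Put $\ell_I=\log\PBF(\M_I,\M_0)$. We have $E_0\ell_{I_0}=-K_0$, and the tail bound in Theorem \ref{thm:main} gives $E_0(\ell_{I_0})_+\le1/\alpha$. Hence $P_0(\ell_{I_0}<-\lambda/2)\le2(K_0+1/\alpha)/\lambda$.

Outside that event, $\hat I=I$ implies $\ell_I\ge\lambda(|I|-|I_0|-1/2)$. By \eqref{eq:main}, this inequality has probability at most
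\[
\exp\left\{-\alpha\lambda(|I|-|I_0|-1/2)-c_0\alpha B(\M_I)\right\}.
\]
Over strict supersets of $I_0$, these bounds sum to at most $\sum_{j\ge1}p^je^{-\alpha\lambda j/2}\le2/p$. Over sets not containing $I_0$, they sum to at most $e^{-\alpha\lambda/2}(1+e^{-\alpha\lambda})^p\le1/p$.
\end{proof}

For example, let $\M_{I_0}$ be a correct linear model with a flat prior and leverages $h_i\le1/2$. Then $K_0=-\frac12\sum_i\log(1-h_i)\le|I_0|$. Suppose that $|I_0|$ is bounded and $\Delta$ is at least of order $n$. The choice $\lambda=(4/\alpha)\log p$ is then consistent whenever $p\to\infty$ and $\log p=o(n)$.

\section{Summary and future direction}\label{sec:summary}

For Gaussian errors with known covariance and log-concave extensions, the pseudo-Bayes factor obeys the bound on misleading evidence that the Bayes factor obeys, after a change of exponent. That exponent can be chosen from the null model alone. It is exactly $1/2$ for Gaussian priors against a simple null with independent errors of equal variance. For hierarchical priors, only the hyperparameter needs an additional penalty, and in general some penalty is necessary.

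We have not determined the best exponent for general log-concave priors. Nor have we treated an unknown error variance, discrete responses, or the inverse pseudo-Bayes factor of \cite{CB}. For discrete responses, the main missing step in our approach is a substitute for the change of variables in Lemma \ref{lem:ramer}.

\appendix
\section*{Appendix}
\section{Proof of Lemma \ref{lem:field}}

Fix $i$ and $z^{(i)}$, and use the notation $g(s)$, $a(s)$ of \eqref{eq:line}. If $a_i$ vanishes at one point, then $\zeta_i$ is constant under every posterior, and $g$ is affine. In that case $F-E_iF=s_ib_i-\partial_ib_i$, and we take $w_i=U_i=0$. So assume that $a>0$. For a function of one variable, write $\delta f=sf-f'$. Constants $C_\omega$ depend only on $\omega$.

\subsection{Two identities on the line}

Put $k_+(u)=E(\xi-u)_+=\phi(u)-u\bar\Phi(u)$ and $k_-(u)=E(u-\xi)_+=\phi(u)+u\Phi(u)$. Then $\Phi k_++\bar\Phi k_-=\phi$. Define
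\[
k(s,u)=\begin{cases}k_+(u),&u>s,\\ k_-(u),&u\le s,\end{cases}
\qquad
J(s,u)=\begin{cases}k_+(u)\Phi(s)/\phi(s),&u>s,\\ -k_-(u)\bar\Phi(s)/\phi(s),&u\le s,\end{cases}
\]
and let $\G f(s)=\int k(s,u)f(u)\,du$. Taylor's formula for $g(\xi)$ about $s$ gives $Eg(\xi)=g(s)-sg'(s)+\G a(s)$. That is,
\begin{equation}\label{eq:taylor}
g-Eg(\xi)=\delta(g')+a-\G a .
\end{equation}
For bounded continuous $f$, differentiating $\phi(s)\int J(s,u)f(u)\,du$ gives
\begin{equation}\label{eq:stein}
\delta\left(\int J(\cdot,u)f(u)\,du\right)=f-\G f .
\end{equation}

Since $k_+$ decreases and $k_-$ increases, $|J|\le1$. For $|u|\le|s|$, we have $k(s,u)\le1+|s|$. For $|u|>|s|$, we have $k(s,u)\le\phi(u)$ and $|J(s,u)|\le\phi(u)/\phi(s)$. Therefore
\[
k(s,u)+|J(s,u)|\le(2+|s|)\exp\left\{-(|u|-|s|)_+^2/2\right\}.
\]
Together with \eqref{eq:line}, this yields
\begin{equation}\label{eq:kernel}
\int\{k(s,u)+|J(s,u)|\}\,a(u)\,du\le C(1+|s|)^2e^{2L|s|}a(s).
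\end{equation}

\subsection{Definition of the field, and proof of (a) and (c)}

Define
\[
x(s)=\omega a(s)\cosh(8Ls),\qquad \theta(s)=e^{-x(s)},\qquad W(s)=\int J(s,u)a(u)\theta(u)\,du,
\]
and set, at $s=s_i$,
\[
w_i=\theta(s)W(s),\qquad U_i=a(s)\cosh(3Ls)e^{-x(s)/2}.
\]
By \eqref{eq:line}, $E_iU_i^2\le Ca(0)^2\le CE_ia_i^2$. Summing over $i$ proves (c).

Since $|(\log x)'|\le9L$,
\begin{equation}\label{eq:theta}
|\theta'|\le9Lxe^{-x}\le9L(1-\theta).
\end{equation}
By \eqref{eq:stein} and \eqref{eq:kernel},
\begin{equation}\label{eq:W}
|W(s)|+|W'(s)|+\int|J(s,u)|a(u)\,du\le Ca(s)\cosh(3Ls).
\end{equation}
Put $\tilde a=(1-\theta)a$. From \eqref{eq:taylor} and \eqref{eq:stein},
\begin{equation}\label{eq:remainder}
g-Eg(\xi)-\delta(g'+\theta W)=(1-\theta)(a-\G a)+\theta(\tilde a-\G\tilde a)+\theta'W .
\end{equation}
We claim that the right side is at most $C\omega a(s)^2$.

By \eqref{eq:theta}, both $\log a$ and $\log\tilde a$ are $10L$-Lipschitz. Let $s>1$. Integrating over $u\in[s-1,s]$, where $k(s,u)\ge u\ge s-1$, gives
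\[
\G f(s)\ge(s-1)e^{-10L}f(s)\qquad\text{for }f=a\text{ and }f=\tilde a .
\]
Also, $|J(s,u)|\le k(s,u)/s$ for $u\le s$, and $|J(s,u)|\le e^{-(u-s)^2/2}$ for $u>s$. Hence
\[
|W(s)|\le\frac{\G a(s)}s+Ca(s)\le\frac{C\,\G a(s)}{s-1}.
\]
So there is an absolute constant $s_0$ such that, for $s\ge s_0$, we have $\tilde a\le\G\tilde a$ and $a+9L|W|\le\G a$. By \eqref{eq:theta}, the right side of \eqref{eq:remainder} is then non-positive. The case $s\le-s_0$ is symmetric.

For $|s|\le s_0$, we have $1-\theta\le x\le C\omega a$, and $|W|\le Ca$ by \eqref{eq:W}. The right side of \eqref{eq:remainder} is then at most $(1-\theta)(2a+9L|W|)\le C\omega a^2$. This proves the claim. Summing over $i$ gives (a).

\subsection{Proof of (b)}

From now on $s=s_i$. Put $z_u=z^{(i)}+uv_i$, and define
\begin{equation}\label{eq:row}
r_i=-\frac{x(s)\theta(s)W(s)}{a(s)}\nabla a_i(z)+\int J(s,u)\,\theta(s)\{1-x(u)\}\theta(u)\,\nabla a_i(z_u)\,du .
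\end{equation}
The derivative of $w_i$ in a direction orthogonal to $v_i$ is the inner product of that direction with $r_i$. Differentiation under the integral is justified by $|\nabla a_i|\le L$ and the Gaussian decay of $J$ in $u$. The derivative in direction $v_i$ is $(\theta W)'(s)$. Thus $w_i$ is continuously differentiable, and
\begin{equation}\label{eq:grad}
\nabla w_i=r_i+\{(\theta W)'(s)-v_i\cdot r_i\}\,v_i .
\end{equation}
Now use $|\nabla a_i|\le La_i$, the bound $|1-x|e^{-x}\le1$, and \eqref{eq:theta}--\eqref{eq:W}. They give
\begin{equation}\label{eq:size}
|w_i|+|r_i|+|(\theta W)'(s)|\le C\{1+x(s)\}e^{-x(s)}a(s)\cosh(3Ls)\le CU_i .
\end{equation}
This proves (b).

\subsection{The Lipschitz bounds}

We shall use the inequalities
\begin{equation}\label{eq:cutoff}
a(s)\cosh^2(3Ls)\le x(s)/\omega,\qquad U_i\le x(s)e^{-x(s)/2}/\omega .
\end{equation}
A matrix with rows $t_iv_i^T$ has operator norm at most $\sqrt\Lambda\max_i|t_i|$. By \eqref{eq:size} and \eqref{eq:cutoff}, the second terms in \eqref{eq:grad} therefore form a matrix of norm at most $C_\omega\sqrt\Lambda$. It remains to bound the matrix with rows $r_i$.

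We express all the gradients in \eqref{eq:row} through the single posterior at $z$. Put $t=u-s$. The posterior at $z_u$ has density $\varrho(\zeta_i)=\exp\{t\zeta_i-g(u)+g(s)\}$ with respect to the posterior at $z$. Hence
\[
\nabla a_i(z_u)=\Cov(f_u(\zeta_i),\mu),\qquad f_u(\zeta_i)=\left\{(\zeta_i-g'(u))^2-a(u)\right\}\varrho(\zeta_i),
\]
where the covariance is taken at $z$. Write $\|f_u'\|=\langle f_u'(\zeta_i)^2\rangle^{1/2}$, also at $z$.

For $u=s$, we have $\|f_s'\|=2\sqrt{a(s)}$. By \eqref{eq:W} and \eqref{eq:cutoff},
\begin{equation}\label{eq:first}
\frac{x(s)\theta(s)|W(s)|}{a(s)}\|f_s'\|\le C\omega^{-1/2}x(s)^{3/2}e^{-x(s)}\le C_\omega .
\end{equation}

For general $u$,
\[
f_u'=\varrho\cdot\left[2(\zeta_i-g'(u))+t\left\{(\zeta_i-g'(u))^2-a(u)\right\}\right].
\]
Apply the Cauchy--Schwarz inequality under the posterior at $z_u$, followed by (T1) and $a\le1$. This gives
\[
\|f_u'\|^2\le C(1+t^2)\,a(u)\,\langle\varrho^3\rangle^{1/2}.
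\]
Let $s_*$ be whichever of $s$ and $u$ has the larger absolute value, and put $M=|s_*|$. Then $|t|\le2M$, and the segment from $s$ to $s+3t$ lies within distance $6M$ of $s_*$. By convexity of $g$ and \eqref{eq:line},
\[
\log\langle\varrho^3\rangle\le g(s+3t)-g(s)-3tg'(s)\le18M^2e^{6LM}a(s_*)\le x(s_*)+C_\omega .
\]
The last step uses $18M^2e^{6LM}\le\omega\cosh(8LM)+C_\omega$ and $a\le1$. Moreover,
\[
a(u)\le e^{2LM}a(s_*)\le\frac2\omega x(s_*)e^{-6LM},\qquad
\theta(s)|1-x(u)|\theta(u)\le2e^{-x(s_*)/2}.
\]
Combining these bounds with $|J|\le1$, we find
\begin{equation}\label{eq:second}
|J(s,u)|\,\theta(s)|1-x(u)|\theta(u)\,\|f_u'\|\le C_\omega(1+M)e^{-3LM}x(s_*)^{1/2}e^{-x(s_*)/4}\le C_\omega e^{-|u|}.
\end{equation}

The bounds \eqref{eq:first} and \eqref{eq:second} are uniform in $i$ and $z$. By Lemma \ref{lem:posterior}(a), the first terms in \eqref{eq:row} form a matrix of norm at most $C_\omega\sqrt\Lambda$. For each fixed $u$, the integrands form a matrix of norm at most $C_\omega\sqrt\Lambda\,e^{-|u|}$. Integrating over $u$ shows that $w$ is $C_\omega\sqrt\Lambda$-Lipschitz.

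Finally, write $U_i=\Psi(s_i,a_i)$, where $\Psi(s,a)=a\cosh(3Ls)\exp\{-\omega a\cosh(8Ls)/2\}$. Then
\[
\nabla U_i=\frac{\partial\Psi}{\partial s}\,v_i+\frac{\partial\Psi}{\partial a}\Cov(f_s(\zeta_i),\mu).
\]
By \eqref{eq:cutoff}, with $x=x(s)$,
\[
\left|\frac{\partial\Psi}{\partial s}\right|\le C(1+x)U_i\le C_\omega,\qquad
\left|\frac{\partial\Psi}{\partial a}\right|\|f_s'\|\le2(1+x)e^{-x/2}\sqrt{x/\omega}\le C_\omega .
\]
The same two matrix bounds show that $U$ is $C_\omega\sqrt\Lambda$-Lipschitz. \qed

\end{document}
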